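\documentclass[12pt,reqno]{amsart}

\usepackage{fullpage}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\FDR}{\mathsf{FDR}}
\newcommand{\FDP}{\mathsf{FDP}}
\newcommand{\sign}{\mathsf{sign}}
\newcommand{\cmp}{\mathsf{c}}
\newcommand{\deq}{\overset{\mathrm{d}}{=}}
\newcommand{\bb}{\bm{b}}
\newcommand{\bh}{\bm{h}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bB}{\bm{B}}
\newcommand{\bD}{\bm{D}}
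\newcommand{\bG}{\bm{G}}
\newcommand{\bM}{\bm{M}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bU}{\bm{U}}
\newcommand{\bW}{\bm{W}}
\newcommand{\bX}{\bm{X}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\beps}{\bm{\varepsilon}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cW}{\mathcal{W}}

\title[A short proof of FDR control for deep feature selection]{A Short Proof of FDR Control for Deep Feature Selection: Sign Flips and a Random Walk}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Sawaya proved that the input gradients of a neural network trained by stochastic gradient descent, combined across two halves of the data, select features with asymptotic control of the false discovery rate (FDR). That proof passes through normal approximations and a two-parameter uniform law of large numbers. We give a short proof that needs neither. The null statistics have exactly independent fair signs, so the difference of their two tail counts is a simple random walk. Kolmogorov's maximal inequality and a count at one threshold then give the theorem.

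The argument covers the full original statement, including the bound in probability on the false discovery proportion. It also removes several hypotheses and gives an explicit error bound in finite dimension.
\end{abstract}

\maketitle

\section{Introduction}
A trained neural network offers a natural score for feature selection, namely the derivative of its output with respect to each input. To make discoveries from such scores, one needs a cutoff that limits the share of irrelevant features among those selected. The expectation of this share is the false discovery rate (FDR) \cite{BH}.

Sawaya \cite[Theorem~2]{Sawaya} showed that a data-splitting cutoff controls the FDR asymptotically for networks with a dense first layer, whatever their depth, width, or training time. The proof there first shows that a projection of the score vector has a uniformly distributed direction. It derives univariate and bivariate normal approximations and rescales the two fits by their random norms. It then proves a law of large numbers that is uniform in both the threshold and the ratio of those norms. Finally, it inverts a Gaussian tail functional to locate the cutoff. We know of no other proof of the theorem.

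All of these steps can be skipped. The procedure needs only that the null statistics have balanced tails, and this depends on their signs alone. Our \textbf{main contributions} are:
\begin{itemize}
\item \emph{A short and complete proof.} We use one symmetry of the training algorithm, one application of Kolmogorov's maximal inequality, and one deterministic count. Kolmogorov's inequality is the only result quoted.
\item \emph{A single error term.} The largest gap $\Delta$ between the two null tail counts controls both the number of discoveries and the excess of false ones. This replaces the original construction of a comparison threshold and gives a finite-dimensional bound.
\item \emph{Fewer hypotheses.} We need no condition on the latent dimension, no limiting null fraction, no nondegeneracy of the gradient, and no monotonicity or homogeneity of the function that combines the two fits.
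\end{itemize}

We still assume a symmetric design and a signal condition on the learned statistics. Like \cite{Sawaya}, we do not derive the latter from the training dynamics.

\subsection{Related works}

\subsubsection{FDR control via sign symmetry.}
Mirror statistics and their data-splitting form come from \cite{Xing,Dai1,Dai2}, and the proof in \cite{Sawaya} builds on \cite{Dai2}. We take the use of independent fair null signs from the knockoff literature \cite{BC,CFJL}. Maximal inequalities for the walk formed by these signs appear in \cite{KS,KR}. Zhang \cite{Zhang} shows that marginal symmetry alone would not suffice. The knockoff theorems do not by themselves give the result considered here. For a cutoff with no added one in the numerator, \cite{BC} bounds a modified FDR, and only in expectation.

The closest argument is that of Wang, Lin, and Zhao \cite{WLZ}, who study testing after clustering in a Gaussian mixture. Their Proposition~1 obtains fair null signs for an orthogonally invariant clustering rule. Their Lemma~1 turns fair signs into an exponential bound on the false discovery proportion when there are many discoveries, and a separate analysis of their model shows that there are. We follow the same principle for networks, with one bound on $\Delta$ serving both purposes.

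\subsubsection{Symmetries of neural network training.}
The equivariance of gradient training under orthogonal changes of the input is well known \cite{Ng,LZA,WKA}. Li, Zhang, and Arora \cite{LZA} also record that Adam is equivariant under sign changes. The application to input gradients is Sawaya's. Our Proposition~\ref{prop:inv} is the coupling step in the proof of \cite[Proposition~1]{Sawaya}, and we prove it again in matrix form.

\subsection{Notations}
We mostly keep the symbols of \cite{Sawaya}, whose statements we cite by their numbers in the arXiv version. Write $[n]=\{1,\ldots,n\}$, $a\vee b=\max(a,b)$, $a\wedge b=\min(a,b)$, and $a_+=a\vee0$. A superscript $\cmp$ marks a complement, $\deq$ is equality in law, and $\sign(0)=0$. The vector $\bx_{i,\setminus j}$ is $\bx_i$ without its $j$th entry.

\section{Problem formulation}
The data are a design $\bX\in\R^{m\times n}$ with rows $\bx_i^\top$ and a response $\by\in\R^m$.

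\begin{definition}[Multi-index model]\label{def:MIM}
The data follow a multi-index model if $y_i=g(\bB^\top\bx_i,\varepsilon_i)$ for all $i\in[m]$, where $g$ and $\bB=(\bb_1,\ldots,\bb_n)^\top\in\R^{n\times q^*}$ are deterministic and $\beps=(\varepsilon_i)_{i\in[m]}$ is independent of $\bX$.
\end{definition}

\begin{definition}[Null features]\label{def:null}
Feature $j$ is null if $y_i$ and $x_{ij}$ are conditionally independent given $\bx_{i,\setminus j}$ for each $i\in[m]$. The non-null features form the set $S$, and $n_0=|S^\cmp|$.
\end{definition}

A selected set $\hat S\subset[n]$ has false discovery proportion and rate
\[
\FDP=\frac{|\hat S\cap S^\cmp|}{|\hat S|\vee1},\qquad \FDR=\E[\FDP].
\]
A network $f_\cW:\R^n\to\R$ is fitted with a loss $\cL$ by stochastic gradient descent (SGD). With mini-batches $I_t$, which may contain repetitions, and learning rates $\eta_t$, the updates are
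\[
\cW^{(t)}=\cW^{(t-1)}-\eta_t\sum_{i\in I_t}\nabla_\cW\,\cL\bigl(y_i,f_{\cW}(\bx_i)\bigr)\Big|_{\cW=\cW^{(t-1)}}.
\]
A normalization by the batch size can be absorbed in $\eta_t$. Features are scored by the \emph{input sensitivity}
\[
\bxi^{(t)}=\sum_{i=1}^m\nabla_{\bx}f_{\cW^{(t)}}(\bx_i)\in\R^n,
\]
in which the parameters are held fixed while differentiating.

\section{Theoretical background}
We need one fact about training: it preserves the symmetry of the data. The following are Assumptions~1--4 of \cite{Sawaya}.

\begin{assumption}[Data]\label{as:data}
(i) Definition~\ref{def:MIM} holds with $\bB$ of full rank.
(ii) $\bX\bU\deq\bX$ whenever $\bU$ is orthogonal and $\bU\bB=\bB$.
(iii) $\bb_j=\bm0$ for all $j\in S^\cmp$.
\end{assumption}

\begin{assumption}[Loss]\label{as:loss}
The map $v\mapsto\cL(u,v)$ has a finite derivative almost everywhere.
\end{assumption}

\begin{assumption}[Dense first layer]\label{as:arch}
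The parameters are $\cW=(\bW_1,\cW_{\setminus1})$ with $\bW_1\in\R^{n\times q}$, and $f_\cW(\bx)=F_{\cW_{\setminus1}}(\bW_1^\top\bx)$, where the map $F_{\cW_{\setminus1}}$ involves neither $\bW_1$ nor $\bx$.
\end{assumption}

The \emph{schedule} consists of all mini-batches, all learning rates, and any other randomness used in training or evaluation, such as dropout masks.

\begin{assumption}[Training randomness]\label{as:init}
The four objects $(\bX,\by)$, $\bW_1^{(0)}$, $\cW_{\setminus1}^{(0)}$, and the schedule are mutually independent. Moreover, $\bU\bW_1^{(0)}\deq\bW_1^{(0)}$ for every orthogonal $\bU$.
\end{assumption}

We also adopt the differentiation convention of \cite{Sawaya}. Gradients are computed by the chain rule. Where an operation has no Jacobian, a fixed measurable substitute is used, determined by the inputs and parameters of that operation. All computed quantities are finite and measurable.

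A \emph{null flip} is a diagonal matrix $\bD$ with $D_{jj}=1$ for $j\in S$ and $D_{jj}\in\{-1,1\}$ for $j\in S^\cmp$.

\begin{proposition}\label{prop:inv}
Under Assumptions~\ref{as:data}--\ref{as:init}, $\bU\bxi^{(t)}\deq\bxi^{(t)}$ for every $t$ and every orthogonal $\bU$ with $\bU\bB=\bB$. In particular, $\bD\bxi^{(t)}\deq\bxi^{(t)}$ for every null flip $\bD$.
\end{proposition}

Only the statement about null flips is used for FDR control, and its reason is easy to see. If we negate a null column of $\bX$ and the matching row of $\bW_1$, neither the response nor the later layers notice. The only effect on the sensitivity is to negate that coordinate. The proof is in Appendix~\ref{sec:proof-prop}.

\begin{remark}[Normal approximation]
We never use the asymptotic normality in \cite[Theorem~1]{Sawaya}, but it follows from Proposition~\ref{prop:inv} essentially as it does there. Let $\bP$ project onto the orthogonal complement of the columns of $\bB$, and suppose $\bP\bxi^{(t)}\ne\bm0$ almost surely. The direction of $\bP\bxi^{(t)}$ is orthogonally invariant in that subspace, hence uniform. For null $j$ the subspace contains the $j$th basis vector, so
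$\sqrt n\,\xi_j^{(t)}/\|\bP\bxi^{(t)}\|\deq\sqrt n\,z_1/\|\bz\|$ with $\bz\sim\cN(\bm0,\bm I_{n-q^*})$.
This law is the same for all null $j$ and tends to $\cN(0,1)$ when $q^*=o(n)$. The distribution functions converge uniformly because the limit is continuous.
\end{remark}

\section{Methodology}
We now recall the procedure of \cite{Sawaya}. Given sensitivities $\bxi_{\cdot1}$ and $\bxi_{\cdot2}$ from two halves of the data and a function $\psi:[0,\infty)^2\to[0,\infty)$, the mirror statistics $\bM=(M_j)_{j\in[n]}$ are
\begin{equation}\label{eq:M}
M_j=\sign(\xi_{j1}\xi_{j2})\,\psi(|\xi_{j1}|,|\xi_{j2}|).
\end{equation}
For $u\ge0$, let
\[
R^+(u)=\#\{j:M_j>u\},\qquad R^-(u)=\#\{j:M_j<-u\}.
\]
Write $S^+(u),S^-(u)$ for the same counts over $j\in S$, and $V^+(u),V^-(u)$ for those over $j\in S^\cmp$. Put $S^\pm(u)=S^+(u)+S^-(u)$. The cutoff at level $\alpha\in(0,1)$ is
\begin{equation}\label{eq:tau}
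\tau_\alpha=\min\left\{u\ge0:\frac{R^-(u)}{R^+(u)\vee1}\le\alpha\right\}.
\end{equation}
The minimum exists, since the counts are right-continuous step functions that vanish for large $u$.

\begin{algorithm}[H]
\caption{Selection by data splitting \cite{Sawaya}}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Data $(\bX,\by)$ with $m$ even, a level $\alpha$, a fixed number $T$ of updates, and $\psi$.
\STATE Divide the rows into two equal halves, independently of their values.
\STATE On half $s\in\{1,2\}$, train a network for $T$ updates and compute its input sensitivity $\bxi_{\cdot s}$ on that half.
\STATE Form $\bM$ by \eqref{eq:M} and $\tau_\alpha$ by \eqref{eq:tau}. Output $\hat S=\{j:M_j>\tau_\alpha\}$.
\end{algorithmic}
\end{algorithm}

Assumptions~\ref{as:loss}--\ref{as:init} are understood to apply to each of the two fits. Each of the next three assumptions is implied by the assumption with the same number in \cite{Sawaya}.

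\begin{assumption}\label{as:psi}
The function $\psi$ is Borel measurable.
\end{assumption}

\begin{assumption}\label{as:split}
The data, initialization, and schedule of the first fit are jointly independent of those of the second.
\end{assumption}

\begin{assumption}\label{as:signal}
For some constants $c,\theta,\rho\in(0,1)$ the following holds. Let $K_n=\lfloor cn\rfloor$, and let $u_{K_n}$ be the $K_n$th largest of $|M_1|,\ldots,|M_n|$. The event
\[
E_n=\bigl\{S^\pm(u_{K_n})\ge\theta K_n,\quad S^+(u_{K_n})\ge\rho\,S^\pm(u_{K_n})\bigr\}
\]
has probability tending to one as $n\to\infty$, and
\begin{equation}\label{eq:feas}
(\alpha\rho-(1-\rho))\,\theta>\frac{1-\alpha}{2}\,(1-\theta).
\end{equation}
\end{assumption}

Condition \eqref{eq:feas} has a simple meaning. Define
\[
\kappa=\frac{1-\alpha}{1+\alpha},\qquad \gamma=(2\rho-1)\theta-\kappa.
\]
The left side of \eqref{eq:feas} minus the right side is $(1+\alpha)\gamma/2$, so \eqref{eq:feas} says that $\gamma>0$. A threshold passes the test in \eqref{eq:tau} when the statistics beyond it have average sign at least $\kappa$. On $E_n$, the non-null signs beyond $u_{K_n}$ sum to at least $(\kappa+\gamma)K_n$. This leaves a margin of $\gamma K_n$ for the null signs, whose sum is only of order $\sqrt n$.

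\begin{theorem}\label{thm:FDR}
Let $\alpha\in(0,1)$ and let Assumptions~\ref{as:data}--\ref{as:signal} hold. For every $n$ with $K_n\ge1$, the output of Algorithm~\ref{alg} obeys
\begin{equation}\label{eq:bound}
\E\bigl[(\FDP-\alpha)_+\bigr]\le\pr(E_n^\cmp)+\frac{2\sqrt{n_0}}{(\kappa\wedge\gamma)K_n}.
\end{equation}
Consequently,
\begin{equation}\label{eq:asymp}
\FDP\le\alpha+o_{\mathsf p}(1)\qquad\text{and}\qquad\limsup_{n\to\infty}\FDR\le\alpha.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{sec:proof-thm}. The sample size, the network, and $T$ may vary arbitrarily with $n$. Theorem~\ref{thm:FDR} contains \cite[Theorem~2]{Sawaya}, which concludes \eqref{eq:asymp} under the following additional hypotheses:
\begin{enumerate}
\item[(i)] $q^*=o(n)$ and $n_0/n\to\pi_0\in(0,1)$;
\item[(ii)] almost surely, neither sensitivity lies in the column space of $\bB$;
\item[(iii)] $\psi$ is symmetric, monotone, and positively homogeneous;
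\item[(iv)] the two fits apply the same algorithm to identically distributed inputs;
\item[(v)] the lower bound $\rho$ on the positive fraction of non-nulls holds at all thresholds in $[0,u_{K_n}]$.
\end{enumerate}
The proof of \eqref{eq:bound} is valid for any integer $K_n\in[n]$. Thus $\lfloor cn\rfloor$ may be replaced by any such sequence with $K_n/\sqrt n\to\infty$, and Assumption~\ref{as:signal} then no longer forces $|S|$ to be of order $n$.

Since we use sign flips rather than all rotations, the same proof gives a further extension.

\begin{corollary}\label{cor:ext}
Theorem~\ref{thm:FDR} remains true after either or both of these changes.
\begin{enumerate}
\item[(a)] In place of Assumption~\ref{as:data}, the pairs $(\bx_i,y_i)$ are independent and $\bD\bx_i\deq\bx_i$ for every $i$ and every null flip $\bD$.
\item[(b)] SGD is replaced by Adam \cite{Adam}.
\end{enumerate}
\end{corollary}

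Part (a) needs no model for the response. It allows independent Student entries, a design that, like Adam, is examined only numerically in \cite{Sawaya}.

\section{Discussion}
\emph{Summary of contributions.}
Algorithm~\ref{alg} controls the FDR because training preserves the sign symmetry of the null features. The magnitudes of the null statistics only determine the order in which fair signs are summed. Their distribution never has to be identified or approximated.

\emph{Limitations and future directions.}
Some signal condition is unavoidable for the cutoff \eqref{eq:tau}. If all features are null and the magnitudes are distinct and nonzero, the statistic of largest magnitude is positive with probability $1/2$. It is then selected, so $\FDR\ge1/2$. It would be useful to verify Assumption~\ref{as:signal} for concrete networks. Correlated null features generally break the sign symmetry, and our proof does not cover them.

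\appendix

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:inv}}\label{sec:proof-prop}
The coupling is that of \cite{Sawaya}; see also \cite{LZA,WKA}.

\begin{proof}
Fix $\by$ and the schedule. By Assumption~\ref{as:arch} and the chain rule, an update and the sensitivity have the form
\begin{equation}\label{eq:form}
\bW_1\leftarrow\bW_1-\eta_t\bX^\top\bG_t,\qquad
\cW_{\setminus1}\leftarrow\cW_{\setminus1}-\eta_t\cH_t,\qquad
\bxi=\bW_1\bh.
\end{equation}
Here $\bG_t$ and $\cH_t$ are the gradients of the mini-batch loss with respect to $\bX\bW_1$ and $\cW_{\setminus1}$, and $\bh=\sum_i\nabla F_{\cW_{\setminus1}}(\bW_1^\top\bx_i)$. All three depend on $(\bX,\cW)$ only through $(\bX\bW_1,\cW_{\setminus1})$. The substitution
\[
(\bX,\bW_1)\mapsto(\bX\bU^\top,\bU\bW_1)
\]
fixes $\bX\bW_1$, so it fixes $\bG_t,\cH_t,\bh$ and sends $\bX^\top\bG_t$ to $\bU\bX^\top\bG_t$. It therefore commutes with every update. Making the substitution at time zero changes the output from $\bxi^{(t)}$ to $\bU\bxi^{(t)}$.

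It remains to see that the substitution preserves the law of the input. Since $\bU^\top\bB=\bB$, Assumption~\ref{as:data}(i)--(ii) gives $(\bX\bU^\top,\beps)\deq(\bX,\beps)$. The response is a function of $(\bX\bB,\beps)$, and $\bX\bU^\top\bB=\bX\bB$. Hence
\begin{equation}\label{eq:data}
(\bX\bU^\top,\by)\deq(\bX,\by).
\end{equation}
By Assumption~\ref{as:init}, the joint law of the data, initialization, and schedule is then preserved too, so $\bU\bxi^{(t)}\deq\bxi^{(t)}$. Finally, a null flip $\bD$ is orthogonal, and $\bD\bB=\bB$ by Assumption~\ref{as:data}(iii).
\end{proof}

The law of the data entered only through \eqref{eq:data}, which passes to any set of rows chosen independently of the data. The proposition thus applies to each fit in Algorithm~\ref{alg}.

\subsection{Proof of Theorem~\ref{thm:FDR}}\label{sec:proof-thm}
We use Kolmogorov's maximal inequality \cite[Section~2.5]{Durrett} in its simplest case. If $\sigma_1,\ldots,\sigma_N$ are independent and uniform on $\{-1,1\}$, then
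\begin{equation}\label{eq:Kol}
\pr\Bigl(\max_{0\le k\le N}|\sigma_1+\cdots+\sigma_k|\ge x\Bigr)\le\frac{N}{x^2},\qquad x>0.
\end{equation}

\begin{lemma}\label{lem:walk}
Under Assumptions~\ref{as:data}--\ref{as:split}, the gap $\Delta=\max_{u\ge0}|V^+(u)-V^-(u)|$ satisfies $\E[\Delta]\le2\sqrt{n_0}$.
\end{lemma}

\begin{proof}
For each null flip $\bD$, Proposition~\ref{prop:inv} and Assumption~\ref{as:split} give $(\bD\bxi_{\cdot1},\bxi_{\cdot2})\deq(\bxi_{\cdot1},\bxi_{\cdot2})$. By \eqref{eq:M}, it follows that $\bD\bM\deq\bM$. Averaging over $\bD$ gives
\[
(M_j)_{j\in S^\cmp}\deq(\sigma_j|M_j|)_{j\in S^\cmp},
\]
where the $\sigma_j$ are independent fair signs, independent of $\bM$. As $\Delta$ depends only on the null statistics, we may compute its law from the right side.

Condition on $\bM$ and list the nulls as $j_1,\ldots,j_{n_0}$ by decreasing $|M_j|$, breaking ties by index. For any $u\ge0$, the nulls with $|M_j|>u$ form an initial segment $j_1,\ldots,j_k$. The difference of the two tail counts at $u$ is then $\sigma_{j_1}+\cdots+\sigma_{j_k}$. So \eqref{eq:Kol} gives $\pr(\Delta\ge x)\le n_0/x^2$, and
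\[
\E[\Delta]\le\int_0^\infty\Bigl(1\wedge\frac{n_0}{x^2}\Bigr)\,dx=2\sqrt{n_0}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:FDR}]
Write $K=K_n$, $v=u_{K_n}$, and $\tau=\tau_\alpha$. The counts are integers and $\alpha<1$, so $u$ passes the test in \eqref{eq:tau} exactly when $R^-(u)\le\alpha R^+(u)$. Equivalently,
\begin{equation}\label{eq:pass}
R^+(u)-R^-(u)\ge\kappa\bigl(R^+(u)+R^-(u)\bigr).
\end{equation}

Suppose that $E_n$ occurs and $\Delta\le\gamma K$. Since $\gamma>0$ forces $2\rho-1>0$,
\[
R^+(v)-R^-(v)\ \ge\ 2S^+(v)-S^\pm(v)-\Delta\ \ge\ (2\rho-1)\theta K-\gamma K\ =\ \kappa K.
\]
At most $K$ magnitudes exceed $v$, so $R^+(v)+R^-(v)\le K$ and $v$ satisfies \eqref{eq:pass}. Hence $\tau\le v$, and
\[
|\hat S|=R^+(\tau)\ge R^+(v)\ge\kappa K.
\]
The usual mirror comparison bounds the number of false discoveries:
\[
V^+(\tau)\le V^-(\tau)+\Delta\le R^-(\tau)+\Delta\le\alpha|\hat S|+\Delta.
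\]
Dividing by $|\hat S|$ gives $\FDP\le\alpha+\Delta/(\kappa K)$.

If instead $E_n$ fails or $\Delta>\gamma K$, we use $\FDP\le1$. In every case,
\[
(\FDP-\alpha)_+\le\mathbf 1_{E_n^\cmp}+\frac{\Delta}{(\kappa\wedge\gamma)K}.
\]
Taking expectations and applying Lemma~\ref{lem:walk} proves \eqref{eq:bound}. The right side of \eqref{eq:bound} tends to zero, because $n_0\le n$ and $K=\lfloor cn\rfloor$. Thus $(\FDP-\alpha)_+\to0$ in mean, and hence in probability, which gives both parts of \eqref{eq:asymp}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ext}}
\begin{proof}
It is enough to check the proof of Proposition~\ref{prop:inv} when $\bU=\bD$ is a null flip.

(a) Let $\bD$ flip a single null coordinate $j$. By Definition~\ref{def:null}, the conditional law of $y_i$ given $\bx_i$ depends only on $\bx_{i,\setminus j}$, which $\bD$ fixes. Together with $\bD\bx_i\deq\bx_i$, this gives $(\bD\bx_i,y_i)\deq(\bx_i,y_i)$. Independence of the rows yields \eqref{eq:data}, and composing single flips extends it to all null flips.

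(b) Adam keeps running averages, started at zero, of the gradients and of their entrywise squares. Up to a scalar, each entry of its step is the first average divided by a function of the second. If all first-layer gradients so far are multiplied by $\bD$, so is their first average, while the second is unchanged. The first-layer step is therefore multiplied by $\bD$, and the steps for $\cW_{\setminus1}$ are unchanged. By induction, the substitution again commutes with every update.
\end{proof}

\end{document}
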